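# A Pigeonhole Proof of the Rates of Convergence of the Functional k-Nearest Neighbor Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $(\mathbf X,Y)$ be a random pair, with $Y$ real and $\mathbf X$ in a separable Banach space. Biau, Cérou and Guyader bounded the quadratic risk of the $k$-nearest neighbor regression estimate in terms of the covering radii of a compactly embedded ball containing the support of $\mathbf X$. We give a short, self-contained proof of their theorem, with explicit constants and for all $1\le k\le n$. The query point is pooled with the sample, the $n+1$ nearest neighbor radii are sorted, and the pigeonhole principle bounds each of them in terms of its rank.

*Index Terms* — Nonparametric regression, Nearest neighbors, Rates of convergence, Covering radius, Pigeonhole principle.

*AMS Classification*: 62G05, 62G08.

## 1 Introduction

Let $(\mathbf X,Y),(\mathbf X_1,Y_1),\dots,(\mathbf X_n,Y_n)$ be independent and identically distributed pairs in $\mathcal F\times\mathbb R$, where $(\mathcal F,\|.\|)$ is a separable Banach space and $\mathbb EY^2<\infty$. Fix an integer $k=k_n$ with $1\le k\le n$. For $\mathbf x\in\mathcal F$, denote by $J(\mathbf x)$ the set of indices of the $k$ observations closest to $\mathbf x$, with priority to lower indices in case of a tie. The $k$-nearest neighbor ($k$-NN) estimate of $r(\mathbf x)=\mathbb E[Y|\mathbf X=\mathbf x]$ is

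$$r_n(\mathbf x)=\frac1k\sum_{i\in J(\mathbf x)}Y_i,$$

and its quality is measured by the risk $\mathbb E[r_n(\mathbf X)-r(\mathbf X)]^2$.

In $\mathbb R^d$, this risk tends to zero as soon as $k\to\infty$ and $k/n\to0$ (Stone [11]). Accounts of the finite-dimensional theory are given by Györfi, Kohler, Krzyżak and Walk [6] and by Biau and Devroye [2]. In infinite dimension consistency may fail (Cérou and Guyader [4]), and we refer to Györfi, Pestov, Walk and Weiss [7] for recent results in metric spaces. Kulkarni and Posner [8] related rates of convergence to covering numbers. Starting from their work, Biau, Cérou and Guyader [1, Theorem 3.1] proved that

$$\mathbb E[r_n(\mathbf X)-r(\mathbf X)]^2\lesssim\frac{\sigma^2}{k}+L^2\phi\left(\ln\left\lfloor\frac nk\right\rfloor\right).\tag{1.1}$$

Here $\sigma^2$ bounds the conditional variance of $Y$, $L$ is a Lipschitz constant of $r$, $\phi$ describes the covering radii of a ball containing the support of $\mathbf X$, and $\lesssim$ denotes inequality up to a constant factor.

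The proof in [1] first reduces $k$ neighbors to one by a sample-splitting argument from [6]. It then bounds an inverse moment of the small ball probabilities, deduces a tail bound for the nearest neighbor distance, integrates that bound, and sums by parts. A separate asymptotic lemma evaluates the resulting sum. Arguments based on a single covering are also available; see Chen and Shah [5, Section 3.3.3] and, for kernel estimates, Meister [10], who also obtains minimax lower bounds. A single covering suffices for logarithmic rates, but does not yield (1.1) for every admissible $\phi$ (Remark 3.2).

In this note, all these steps are replaced by one observation and the summation of $j^{-1/2}$. The observation is that if $m$ balls cover the support and $j>mk$, then $k+1$ of the $j$ most isolated points lie in a common ball.

The ingredients have a history. Symmetry between the query point and the sample is a classical device, used by Stone [11]. In $\mathbb R^d$, averages of nearest neighbor distances have been bounded by volume arguments (Liitiäinen, Lendasse and Corona [9]; see also [2, Chapter 2]). The closest earlier work is [8], where counting in a covering bounds the cumulative nearest neighbor distances along an arbitrary sequence. Our Lemma 2.1 is a leave-one-out, rank-by-rank form of that idea. Finally, comparing a slowly varying function with a power is standard (Bingham, Goldie and Teugels [3, Section 1.5]). Our contribution is the short route to (1.1) obtained by combining these ideas, and the proof relies on no result from these references.

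## 2 Rates of convergence

### 2.1 Bias, variance and symmetry

Throughout, we suppose that, for all $\mathbf x,\mathbf x'\in\mathcal F$,

$$\mathbb V[Y|\mathbf X=\mathbf x]\le\sigma^2\quad\text{and}\quad|r(\mathbf x)-r(\mathbf x')|\le L\|\mathbf x-\mathbf x'\|,\tag{2.1}$$

where $\mathbb V$ stands for variance.

Put $\mathbf X_0=\mathbf X$. For $0\le i\le n$, the *radius* $\rho_i$ of $\mathbf X_i$ is the $k$-th smallest of the $n$ numbers $\|\mathbf X_\ell-\mathbf X_i\|$, $\ell\in\{0,\dots,n\}\setminus\{i\}$. Points and distances are always counted with multiplicity, so ties play no role. We sort the radii as

$$\rho_{(1)}\ge\rho_{(2)}\ge\dots\ge\rho_{(n+1)}.$$

**Proposition 2.1** *One has*

$$\mathbb E[r_n(\mathbf X)-r(\mathbf X)]^2\le\frac{\sigma^2}{k}+L^2\,\mathbb E\left[\frac1{n+1}\sum_{j=1}^{n+1}\rho_{(j)}^2\right].$$

**Proof of Proposition 2.1** We use the customary decomposition

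$$r_n(\mathbf X)-r(\mathbf X)=\frac1k\sum_{i\in J(\mathbf X)}\big(Y_i-r(\mathbf X_i)\big)+\frac1k\sum_{i\in J(\mathbf X)}\big(r(\mathbf X_i)-r(\mathbf X)\big).$$

Given $\mathbf X_0,\dots,\mathbf X_n$, the first term is an average of $k$ independent centered variables with variances at most $\sigma^2$, and the second is a constant of absolute value at most $L\rho_0$. The risk is therefore at most $\sigma^2/k+L^2\mathbb E\rho_0^2$. Exchanging $\mathbf X_0$ and $\mathbf X_i$ shows that $\mathbb E\rho_0^2=\mathbb E\rho_i^2$, and we average over $i$. ■

### 2.2 Sorted radii

Let $\mathcal S$ be the support of the distribution of $\mathbf X$. By separability, its complement is a countable union of balls of probability zero, so we may assume that $\mathbf X_0,\dots,\mathbf X_n$ all belong to $\mathcal S$.

**Definition 2.1** *For $\mathcal A\subset\mathcal F$ and an integer $m\ge1$, the covering radius $\mathcal N^{-1}(m,\mathcal A)$ is the infimum of all $\varepsilon>0$ for which $\mathcal A$ is contained in a union of $m$ open balls of $\mathcal F$ of radius $\varepsilon$.*

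**Lemma 2.1** *Let $1\le j\le n+1$, and let $m$ be the smallest positive integer with $m+1\ge j/k$. Then*

$$\rho_{(j)}\le2\,\mathcal N^{-1}(m,\mathcal S).$$

**Proof of Lemma 2.1** Suppose that $m$ balls of radius $\varepsilon$ cover $\mathcal S$. We must show that $\rho_{(j)}\le2\varepsilon$.

If $j\le k$, then $m=1$ and all distances in $\mathcal S$ are at most $2\varepsilon$. If $j>k$, then $j>mk$ by the choice of $m$. Hence, among the $j$ points with the largest radii, some $k+1$ lie in the same ball. Any one of these has $k$ other points within distance $2\varepsilon$. Its radius, which is at least $\rho_{(j)}$, is thus at most $2\varepsilon$. ■

**Proposition 2.2** *Let $0<\alpha<1$, and let $\psi:(0,\infty)\to(0,\infty)$ be a nonincreasing function such that $t^\alpha\psi(t)$ is nondecreasing. Suppose that*

$$\left[\mathcal N^{-1}(m,\mathcal S)\right]^2\le\psi(m+1),\quad m\ge1.\tag{2.2}$$

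*Then*

$$\mathbb E[r_n(\mathbf X)-r(\mathbf X)]^2\le\frac{\sigma^2}{k}+\frac{4L^2}{1-\alpha}\,\psi\left(\frac{n+1}{k}\right).$$

**Proof of Proposition 2.2** By Lemma 2.1, (2.2) and the two monotonicity assumptions,

$$\rho_{(j)}^2\le4\,\psi\left(\frac jk\right)\le4\left(\frac{j}{n+1}\right)^{-\alpha}\psi\left(\frac{n+1}{k}\right).$$

The average of $(j/(n+1))^{-\alpha}$ over $1\le j\le n+1$ is at most $\int_0^1u^{-\alpha}\,\mathrm du=1/(1-\alpha)$. Now apply Proposition 2.1. ■

**Example 2.1** *Let $\mathcal S\subset[-1,1]^d$ in $(\mathbb R^d,\|.\|_\infty)$, with $d\ge3$. For $q=\lfloor m^{1/d}\rfloor$, a regular grid gives $\mathcal N^{-1}(m,\mathcal S)\le1/q$, and $m+1\le(2q)^d$. We may therefore take $\psi(t)=4t^{-2/d}$ and $\alpha=2/d$, so that*

$$\mathbb E[r_n(\mathbf X)-r(\mathbf X)]^2\le\frac{\sigma^2}{k}+\frac{16\,d\,L^2}{d-2}\left(\frac{k}{n+1}\right)^{2/d}.$$

*With $k$ of order $n^{2/(d+2)}$, this is the classical rate $n^{-2/(d+2)}$.*

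## 3 Compact embeddings

Besides (2.1), the hypotheses of [1, Theorem 3.1] are as follows.

*A1* The support $\mathcal S$ lies in the ball $\mathcal B_{\mathcal G}(R)=\{\mathbf x\in\mathcal G:\|\mathbf x\|_{\mathcal G}<R\}$, for some $R>0$ and some subspace $(\mathcal G,\|.\|_{\mathcal G})$ of $\mathcal F$.

*A2* The inclusion $I:(\mathcal G,\|.\|_{\mathcal G})\hookrightarrow(\mathcal F,\|.\|)$ is compact.

*A3* For some $\phi:(0,\infty)\to(0,\infty)$ and all integers $m\ge1$,

$$\left[\mathcal N^{-1}\left(m,\overline{I(\mathcal B_{\mathcal G}(R))}\right)\right]^2\le\phi(\ln(m+1)).$$

The function $\phi$ is taken to be nonincreasing and differentiable, with $\phi'/\phi\to0$ at infinity. It is further required in [1] that $t\phi(\ln t)\to\infty$ and $\int_1^\infty\phi(\ln t)\,\mathrm dt=\infty$. We do not need to assume these last two conditions.

**Theorem 3.1** *Assume (2.1) and A1–A3, where $\phi$ is nonincreasing and differentiable and $\phi'(u)/\phi(u)\to0$ as $u\to\infty$. Choose $T\ge2$ such that $\phi'/\phi\ge-1/2$ on $[\ln T,\infty)$, and put $C=\phi(\ln2)/\phi(\ln T)$. Then, for all $1\le k\le n$,*

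$$\mathbb E[r_n(\mathbf X)-r(\mathbf X)]^2\le\frac{\sigma^2}{k}+8\,C\,L^2\,\phi\left(\ln\frac{n+1}{k}\right).$$

*In particular, (1.1) holds with a constant depending only on $\phi$.*

**Proof of Theorem 3.1** Set

$$\psi(t)=C\,\phi\big(\ln\max(t,T)\big),\quad t>0.$$

This function is nonincreasing. Moreover, $\sqrt t\,\psi(t)$ is nondecreasing, because $\psi$ is constant on $(0,T]$ and, for $t>T$,

$$\frac{\mathrm d}{\mathrm dt}\ln\left(\sqrt t\,\psi(t)\right)=\frac1t\left(\frac12+\frac{\phi'(\ln t)}{\phi(\ln t)}\right)\ge0.$$

Since $\psi=\phi(\ln2)$ on $(0,T]$ and $C\ge1$, we have $\psi(t)\ge\phi(\ln t)$ for $t\ge2$. Thus A1 and A3 imply (2.2). It remains to apply Proposition 2.2 with $\alpha=1/2$, and to note that $\psi(t)\le C\phi(\ln t)$ for $t>1$. The last assertion follows from $(n+1)/k\ge\lfloor n/k\rfloor$. ■

When $k>n/2$, the right-hand side of (1.1) involves $\phi(0)$, which we read as $\phi(0+)$. The explicit bound needs no such convention.

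The rates listed in [1] follow from the covering estimates collected there. For differentiable functions, Sobolev spaces, Besov spaces and smooth Mercer kernels, $\phi(u)$ is a multiple of $u^{-\beta}$ for a suitable $\beta>0$, and $k=\lceil(\ln n)^\beta\rceil$ gives

$$\mathbb E[r_n(\mathbf X)-r(\mathbf X)]^2\lesssim(\ln n)^{-\beta}.$$

For the convolution-type kernels of [1], $\phi(u)$ is a multiple of $\exp(-bu^\gamma)$, with $b>0$ and $\gamma=1/(d+1)\le1/2$. If $k=\lceil\exp(b(\ln n)^\gamma)\rceil$, then $(\ln n)^\gamma-(\ln(n/k))^\gamma$ stays bounded as $n\to\infty$, whence

$$\mathbb E[r_n(\mathbf X)-r(\mathbf X)]^2\lesssim\exp\big(-b(\ln n)^\gamma\big).$$

We close with two comparisons, neither of which is needed for the theorem.

**Remark 3.1** Although no constant is stated in (1.1), the proof in [1] gives the factor $4+o(1)$ in the bias term as $n/k\to\infty$. Lemma 2.1 gives it too. Fix $0<\alpha<1$, take $T_\alpha\ge2$ such that $s^\alpha\phi(\ln s)$ is nondecreasing on $[T_\alpha,\infty)$, and write $t=(n+1)/k$. Bound $\rho_{(j)}^2$ by $4\phi(\ln2)$ when $j<kT_\alpha$, and argue as in Proposition 2.2 for the other ranks. This yields

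$$\frac1{n+1}\sum_{j=1}^{n+1}\rho_{(j)}^2\le\frac{4T_\alpha\phi(\ln2)}{t}+\frac{4\,\phi(\ln t)}{1-\alpha}.$$

The first term is $o(\phi(\ln t))$, since $t^\alpha\phi(\ln t)$ is eventually nondecreasing. Let $t\to\infty$ and then $\alpha\to0$.

**Remark 3.2** With a single covering by $m$ balls, one bounds the radii in sparsely occupied balls by the diameter of $\mathcal S$. This leads to a bias bound of order $\phi(\ln(m+1))+m/t$, where $t=(n+1)/k$. For the admissible function $\phi(u)=\exp(-u^{2/3})$, no choice of $m$ makes this $O(\phi(\ln t))$.

To see this, put $U=\ln t$. If $\ln(m+1)\ge U-\frac12U^{2/3}$, then $m/t\ge\frac12\exp(\frac12U^{2/3})\,\phi(U)$. Otherwise, the concavity of $u^{2/3}$ gives $\phi(\ln(m+1))\ge\exp(\frac13U^{1/3})\,\phi(U)$. This is why the covering in Lemma 2.1 varies with the rank.
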